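# Maximum and Minimum of the Constrained OWA Aggregation Problem with a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered weighted average (OWA) is optimized under one linear constraint by sorting the coefficients of that constraint. We extend this principle to $m$ arbitrary linear constraints on $n$ nonnegative variables, for all nonnegative weights and for both maximization and minimization. We define an integer $h_m$ which depends only on the weights, on $m$ and on the direction of optimization. If the optimum is finite, then some optimal solution is sorted by a slightly perturbed linear combination of the constraints, with the exception of at most $2(m-1)(h_m+1)$ variables. For rational data this gives an exact algorithm running in time $n^{O(m(h_m+1))}$ times a polynomial in the input length. Conversely, for every rational weight vector, the problem with the same number $m$ of constraints encodes Partition on $h_m$ numbers. As consequences, minimization with unimodal weights and maximization with valley-shaped weights are polynomial for every fixed $m$, while maximization of the median is NP-hard with two constraints.

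**Keywords:** OWA operators · Constrained OWA aggregation · Linear programming duality · Computational complexity

## 1 Introduction

Yager defined the OWA operators in [17], and in [16] he proposed to optimize them under linear constraints by mixed integer programming. The objective becomes linear once the order of the variables is known, so the difficulty lies in choosing among the $n!$ orders. For one constraint the choice is understood. Carlsson, Fullér and Majlender [3] treated equal coefficients. Coroianu and Fullér treated arbitrary coefficients, for the maximum in [4] and for the minimum in [5]. In both cases it is enough to sort the coefficients.

Paper [5] ends with two questions. The first is what can be done with two or more constraints, when no permutation sorts all of them. The second is whether the minimum can be obtained from a derived maximum problem, since the transformation tried there creates many new constraints.

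The closest work on the first question is that of Coroianu, Fullér, Gagolewski and James [6], who allow several constraints under the assumption that a common sorting permutation exists. Without this assumption, Ogryczak and Śliwiński [14] give linear programs for monotone weights which make the problem convex. For the opposite monotonicity the optimum is attained at a vertex. Baak, Goerigk, Kasperski and Zieliński [1] prove strong NP-hardness in that case for an OWA of linear functions over a polytope, with the numbers of functions and constraints unrestricted. We know of no result which tells, for general weights, whether even two constraints can be handled efficiently.

Here we show that, for each $m$, the answer is governed by the width $h_m$ of certain peaks in the graph of the cumulative weights. The sorting rule survives with a number of exceptions controlled by $h_m$, and a peak of width $h_m$ encodes a Partition instance with $h_m$ numbers. For fixed $m$, up to polynomial factors, the running time is therefore at most $n^{O(h_m)}$, and under the Exponential Time Hypothesis (ETH) it cannot be $2^{o(h_m)}$. Regarding the second question, we show that a polynomial transformation which keeps or reverses the weights cannot always use a bounded number of constraints, unless P = NP.

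We use several existing ideas. Passing to the dual linear program is the method of [3–5], and combining constraints into one is the idea of surrogate constraints [9]. The parity argument in Proposition 2 is of the same kind as the Octahedron Lemma [2,7]. Enumeration through a hyperplane arrangement is familiar from convex combinatorial optimization [15]. The visibility relation of Sect. 2 is the one used for time series in [13].

Section 2 recalls the problem and defines $h_m$. Section 3 proves the sorting theorem and derives the algorithm. Section 4 proves the converse. Section 5 applies the results to several families of weights and to the second question of [5]. Section 6 states what remains open.

## 2 Optimization of OWA Operators with Several Constraints

Let $n\ge2$, and let $w_1,\dots,w_n$ be nonnegative weights with sum 1. The associated OWA operator is

$$F(x)=\sum_{i=1}^n w_ix_{(i)},$$

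where $x_{(1)}\ge\dots\ge x_{(n)}$ are the components of $x$. It is nondecreasing in each variable, and $|F(x)-F(x')|\le\|x-x'\|_\infty$. Put $\Phi=F$ for maximization and $\Phi=-F$ for minimization. Both problems then take the form

$$\max\Phi(x)\quad\text{subject to}\quad Ax\le b,\ x\ge0. \tag{1}$$

The entries of $A$ and $b$ may have any signs. We assume that $\operatorname{rank}A\le m$, where $1\le m\le n$. This covers $m$ inequalities, equations or two-sided constraints.

For one constraint with positive coefficients the solution is as follows.

**Theorem 1 ([4,5]).** *Let $\alpha_1,\dots,\alpha_n>0$. The maximum of $F$ subject to $\alpha\cdot x\le1$, $x\ge0$, is the largest of the ratios*

$$\frac{w_1+\dots+w_k}{\alpha_{\sigma_1}+\dots+\alpha_{\sigma_k}},\qquad 1\le k\le n,$$

*where $\sigma$ sorts $\alpha$ in nondecreasing order. The minimum of $F$ subject to $\alpha\cdot x\ge1$, $x\ge0$, is the smallest of these ratios, where now $\sigma$ sorts $\alpha$ in nonincreasing order.*

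We write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$ we denote by $\mathbf1_S$ its indicator vector, and for a vector $c$ we put $c(S)=\sum_{j\in S}c_j$. Let

$$W(0)=0,\qquad W(k)=\pm(w_1+\dots+w_k),$$

with the plus sign for maximization and the minus sign for minimization.

A *chain* is a strictly increasing sequence $S_1\subset\dots\subset S_r$ of nonempty subsets of $[n]$. Every $x\ge0$ is, in a unique way, a positive combination of the indicators of a chain, namely the chain of its upper level sets. For every chain and all $\lambda_i\ge0$,

$$\Phi\Big(\sum_i\lambda_i\mathbf1_{S_i}\Big)=\sum_i\lambda_iW(|S_i|). \tag{2}$$

Thus (1) splits into finitely many linear programs, and a finite supremum is attained. Moreover, a feasible problem is unbounded if and only if

$$\text{there is } z\ge0 \text{ with } Az\le0 \text{ and } \Phi(z)>0. \tag{3}$$

Indeed, if one of the linear programs is unbounded, it supplies such a $z$. Conversely, $\Phi(x+\tau z)\ge\tau\Phi(z)-\|x\|_\infty$ for $\tau>0$. Note that (3) does not involve $b$.

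For integers $0\le t<s\le n$, we say that $t$ *sees* $s$ if every point $(k,W(k))$ with $t<k<s$ lies strictly below the segment from $(t,W(t))$ to $(s,W(s))$. In particular, $t$ always sees $t+1$. The *depth* $d(t)$ is the least $d$ for which there are $0=t_0<\dots<t_d=t$, each seeing the next. Thus $d(0)=0$.

**Definition 1.** Let $t,s,h$ be integers with $h\ge1$, $0\le t<s-h$ and $s+h\le n$. We call $s$ a *peak of width $h$ seen from $t$* if there is a convex function $P$ on $[t,s+h]$ such that

- $P$ is affine on $[s-h,s+h]$;
- $P(t)=W(t)$ and $P(s)=W(s)$;
- $P(k)>W(k)$ at all other integers $k$ of $[t,s+h]$.

We denote by $h_m$ the largest width of a peak seen from some $t$ with $d(t)\le m-2$. If there is none, we put $h_m=0$. In particular, $h_1=0$.

A peak of width $h$ is also a peak of every smaller positive width. If $s$ is a peak seen from $t$, then

$$t\text{ sees }s,\qquad s\ge t+2,\qquad W(s-1)+W(s+1)<2W(s). \tag{4}$$

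In Definition 1 we may replace $P$ on $[t,s-h]$ by its chord. Then $P$ is determined by its slope $\theta$ on $[s-h,s+h]$. Convexity means $\theta\ge (W(s)-W(t))/(s-t)$, and the remaining conditions are strict linear inequalities in $\theta$. Hence, for rational weights, $h_m$ and a corresponding peak can be computed in polynomial time.

## 3 Ordering the Variables

Until the end of the proof of Theorem 2, we assume that (1) is feasible and has a finite optimum. We first remove degeneracy by a perturbation.

A *basis* consists of a chain $S_1\subset\dots\subset S_r$, with $r\ge0$, and a set $I$ of $r$ rows, such that the matrix

$$V=(A_I\mathbf1_{S_1},\dots,A_I\mathbf1_{S_r})$$

is nonsingular. Necessarily $r\le m$. We write $s_i=|S_i|$. For $R\subseteq[n]$, let $z_R$ be the unique vector of the form $\mathbf1_R-\sum_i\nu_i\mathbf1_{S_i}$ with $A_Iz_R=0$.

Fix a vector $g$ with positive components such that $g\cdot z_R\ne0$ for all bases and all $R$ with $z_R\ne0$. It exists because there are finitely many conditions. If $A$ has integer entries of absolute value at most $K$, where $K\ge1$, we can take

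$$g_j=(M+1)^j,\qquad M=(m+1)!\,(nK)^m. \tag{5}$$

Indeed, by Cramer's rule $\det(V)z_R$ is an integer vector with entries of absolute value at most $M$. Its last nonzero entry therefore determines the sign of its product with $g$.

Given $\varepsilon>0$, each basis determines a vector $y$, zero outside $I$, and a vector $c$ by

$$c=A^Ty+\varepsilon g,\qquad c(S_i)=W(s_i)\quad(1\le i\le r). \tag{6}$$

We have

$$c(R)-W(|R|)=\varepsilon\,g\cdot z_R+\sum_i\nu_iW(s_i)-W(|R|),$$

and only the first term on the right depends on $\varepsilon$. We can therefore take $\varepsilon$ so small that, for all bases and all $R$,

$$z_R\ne0\ \Longrightarrow\ c(R)\ne W(|R|). \tag{7}$$

Call $b'$ *generic* if, for every nonempty set $I$ of rows, $b'_I$ lies in no proper subspace of $\mathbb R^I$ spanned by vectors of the form $A_I\mathbf1_S$. There are generic $b'\ge b$ arbitrarily close to $b$. For such a $b'$, consider

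$$\max\ \Phi(x)-\varepsilon\,g\cdot x\quad\text{subject to}\quad Ax\le b',\ x\ge0. \tag{8}$$

This problem is feasible. It is bounded because (3) fails and $g\cdot x\ge0$.

**Proposition 1.** *Problem (8) has an optimal solution $x=\sum_{i=1}^r\lambda_i\mathbf1_{S_i}$, with all $\lambda_i>0$, whose chain and set $I$ of active rows form a basis. For this basis, $c(R)>W(|R|)$ whenever $R$ can be inserted in the chain as a new member.*

*Proof.* Take a maximal chain whose linear program attains the optimum of (8), and take an optimal vertex of that program. Keep the sets with positive coefficients. Since we have a vertex, the vectors $A_I\mathbf1_{S_i}$ are linearly independent. Their span contains $b'_I$, so by genericity it is $\mathbb R^I$. Hence we have a basis.

Let $x'=\sum_R\lambda'_R\mathbf1_R$ be a nonnegative combination along any chain, with $A_Ix'=b'_I$. By (2) and (6),

$$\Phi(x')-\varepsilon\,g\cdot x'=y\cdot b'+\sum_R\lambda'_R\big(W(|R|)-c(R)\big). \tag{9}$$

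In particular, the optimal value is $y\cdot b'$.

If $R$ can be inserted in the chain, then for small $\tau>0$ the vector $x+\tau z_R$ is feasible and is a positive combination along the enlarged chain. By (9) and optimality, $c(R)\ge W(|R|)$. The indicators of a chain are linearly independent, so $z_R\ne0$, and (7) makes the inequality strict. ∎

Fix this solution. Put $S_0=\emptyset$ and $S_{r+1}=[n]$, and call $B_i=S_i\setminus S_{i-1}$, $1\le i\le r+1$, the *blocks*. The last block may be empty. List the indices as $\pi(1),\dots,\pi(n)$, block after block, and in nondecreasing order of $c$ inside each block. We call $s_i$ an *ascent* if $s_i=n$ or $c_{\pi(s_i)}<c_{\pi(s_i+1)}$.

The next proposition takes over the role of the rearrangement inequality in [4,5]. It is the step which makes our upper and lower bounds refer to the same number of constraints.

**Proposition 2.** *If $r=m$, then at least one of $s_1,\dots,s_m$ is an ascent.*

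*Proof.* Since $r=m\ge\operatorname{rank}A$, the rows in $I$ span the row space of $A$. Thus $A_Iz=0$ implies $Az=0$.

Suppose that there is no ascent. Let $\tau_i$ be the transposition of $s_i$ and $s_i+1$, and let $\Gamma$ be the group generated by $\tau_1,\dots,\tau_m$. The orbits of $\Gamma$ are intervals of $[n]$, and $k\mapsto c_{\pi(k)}$ is nonincreasing on each of them. For $\sigma\in\Gamma$, define a chain by

$$S_i^\sigma=\{\pi(\sigma(1)),\dots,\pi(\sigma(s_i))\},\qquad 1\le i\le m.$$

These chains have three properties.

(a) We have $c(S_i^\sigma)\le c(S_i)=W(s_i)$. Indeed, the two sets use equally many positions from each orbit, and $S_i$ uses the first ones.

(b) We have $S_j^{\sigma\tau_i}=S_j^\sigma$ for $j\ne i$.

(c) If $S_i^\sigma=S_i$ for all $i$, then $\sigma$ is the identity. Indeed, every point of an orbit except its last is one of the $s_i$, so $\sigma$ preserves all initial segments of each orbit.

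We claim that all the vectors $A_I\mathbf1_{S_i^\sigma}$ lie in one open half-space bounded by a hyperplane through the origin. Otherwise some convex combination $z=\sum_R\mu_R\mathbf1_R$ of the indicators of these sets satisfies $A_Iz=0$, and hence $Az=0$. By (a), each of these sets satisfies

$$y\cdot A\mathbf1_R=c(R)-\varepsilon g(R)<W(|R|).$$

It follows that $\sum_R\mu_RW(|R|)>0$, so $\mu_RW(|R|)>0$ for some $R$. For minimization this is impossible, since $W\le0$. For maximization, monotonicity gives $F(z)\ge\mu_RW(|R|)>0$, so (3) holds, which is again a contradiction. The claim follows.

The vector $b'_I$ lies in the same half-space. Rescale it and all the $A_I\mathbf1_{S_i^\sigma}$ by positive factors so that they lie in a common affine hyperplane $H$ not containing the origin. Then $b'_I$ becomes a point $q$, and the chain of $\sigma$ gives a possibly degenerate simplex $\Delta_\sigma$ with $m$ vertices. Here $\dim H=m-1$, and by genericity $q$ lies in no affine hull of $m-1$ vertices.

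We show that the number of $\sigma$ with $q\in\Delta_\sigma$ is even. For $m=1$, the space $H$ is a point and $|\Gamma|=2$. For $m\ge2$, move the points representing the different sets slightly into general position. This does not change which simplices contain $q$. Take a ray in $H$ from $q$ in a general direction. It crosses an odd number of facets of $\Delta_\sigma$ exactly when $q\in\Delta_\sigma$. By (b), the facet of $\Delta_\sigma$ opposite its $i$-th vertex is also the facet of $\Delta_{\sigma\tau_i}$ opposite its $i$-th vertex. So the crossings come in pairs, which proves the assertion.

The simplex of the identity contains $q$. Hence so does $\Delta_\sigma$ for some other $\sigma$. This gives a vector

$$x'=\sum_i\lambda'_i\mathbf1_{S_i^\sigma},\qquad A_Ix'=b'_I,$$

and all $\lambda'_i$ are positive by genericity. Since $Ax'=Ax$, it is feasible. By (9), (a) and the optimality of $x$, we have $c(S_i^\sigma)=W(s_i)$ for all $i$. By (7), each $\mathbf1_{S_i^\sigma}$ lies in the span of $\mathbf1_{S_1},\dots,\mathbf1_{S_m}$. As $V$ is nonsingular, $x'=x$. The two chains therefore coincide, contrary to (c). ∎

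If $r=m$, choose an ascent, call it $s^*$, and delete the corresponding set from the chain. This merges two consecutive blocks. If $r<m$, delete nothing and ignore the references to $s^*$ below. In both cases we are left with blocks $D_1,\dots,D_{p+1}$, where $p\le m-1$. They end at positions $t_1,\dots,t_{p+1}=n$ of the list $\pi$, and we put $t_0=0$.

Define

$$C(k)=c_{\pi(1)}+\dots+c_{\pi(k)}.$$

By Proposition 1, $C(k)\ge W(k)$, with equality exactly for $k\in\{0,s_1,\dots,s_r\}$. The function $C$ is convex on each $[t_{i-1},t_i]$, and if $s^*<n$, its slope increases strictly at $s^*$. Consequently,

$$W(k)\text{ is strictly below the chord of }C\text{ over }[k',k'']\quad\text{if } t_{i-1}\le k'<k<k''\le t_i. \tag{10}$$

In particular, $t_{i-1}$ sees $t_i$ for $i\le p$, and so $d(t_i)\le i$ for $i\le p$.

We now show that a large overlap between the values of $c$ on two blocks would produce a wide peak.

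**Proposition 3.** *Let $h=h_m$ and $1\le i<l\le p+1$. There is no real $\theta$ such that $c_j\ge\theta$ for at least $h+3$ indices $j\in D_i$ and $c_j\le\theta$ for at least $h+1$ indices $j\in D_l$.*

*Proof.* Suppose that such a $\theta$ exists, and put $t=t_{i-1}$. Then $d(t)\le p-1\le m-2$. Choose $a\in\{t_i-h-1,\,t_i-h-2\}$ different from $s^*$. We have $t<a<t_i$ and $C(a)>W(a)$. Put

$$\theta^*=\max_{a<k\le t_{l-1}}\frac{W(k)-C(a)}{k-a},$$

and let $s$ be the smallest $k$ attaining this maximum. By (10), the quotient at any $k<t_i$ is smaller than the quotient at $t_i$. Thus $s\ge t_i\ge a+h+1$.

The quotient at $t_i$ is the mean of the $t_i-a$ largest values of $c$ on $D_i$. Hence $\theta^*\ge\theta$, and $\theta^*$ is at least the slope of the chord of $C$ over $[t,a]$.

Let $P$ equal this chord on $[t,a]$ and continue with slope $\theta^*$ after $a$. Then $P$ is convex and agrees with $W$ at $t$ and $s$. By (10) and the choices of $a$ and $s$, it exceeds $W$ at every integer between $t$ and $s$. Also $P(k)\ge W(k)$ for $s\le k\le t_{l-1}$. Finally, for $t_{l-1}<k\le t_{l-1}+h+1$, the assumption on $D_l$ gives

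$$W(k)\le C(k)\le W(t_{l-1})+\theta(k-t_{l-1})\le P(k).$$

Note that $s+h+1\le t_{l-1}+h+1\le n$.

Now add $\eta(k-s)$ to $P(k)$ for $k\ge a$, and join the new point over $a$ linearly to $(t,W(t))$. For small $\eta>0$, convexity and the strict inequalities before $s$ are preserved, and the inequalities after $s$ become strict. So $s$ is a peak of width $h+1$ seen from $t$. This contradicts the definition of $h_m$. ∎

We can now remove the perturbation of the problem and state the sorting rule.

**Theorem 2.** *Suppose that $\operatorname{rank}A\le m$ and that problem (1) is feasible with a finite optimum. Then there exist an optimal solution $x^*$ with at most $m$ distinct positive values, a vector $c=A^Ty+\varepsilon g$ with $\varepsilon>0$, and a set $E\subseteq[n]$ with*

$$|E|\le2(m-1)(h_m+1),$$

*such that for all $j,k\notin E$,*

$$x^*_j>x^*_k\ \Longrightarrow\ c_j<c_k.$$

*Proof.* Apply Proposition 1 along a sequence $(b',\varepsilon)\to(b,0)$. After passing to a subsequence, the basis is always the same. The coefficients $V^{-1}b'_I$ converge, so the solutions converge to a feasible point $x^*=\sum_i\lambda_i^*\mathbf1_{S_i}$ of (1), with $\lambda_i^*\ge0$. Every feasible point of (1) is feasible for (8). Passing to the limit in the comparison of objective values shows that $x^*$ is optimal.

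Take $c$ from any term of the subsequence, and put $h=h_m$. Let $E$ consist of the last $h+2$ indices of each of $D_1,\dots,D_p$ and the first $h$ indices of each of $D_2,\dots,D_{p+1}$, in the order $\pi$. If a block is too short, take all of it. Then $|E|\le p(2h+2)\le2(m-1)(h+1)$.

Let $j,k\notin E$ and $x_j^*>x_k^*$. The original block of $j$ precedes that of $k$. If these two blocks were merged, then $c_j<c_k$ because $s^*$ is an ascent. Otherwise $j\in D_i$ and $k\in D_l$ with $i<l$. If $c_j\ge c_k$, then $\theta=c_j$ contradicts Proposition 3. ∎

The vector $g$ serves only to break ties. Indeed, for the fixed basis in the proof, (6) gives $y=y_0+\varepsilon y_1$, so for small $\varepsilon$ the order of $c$ refines that of $A^Ty_0$. For $m=1$ the set $E$ is empty. In the situations of Theorem 1 with a nonzero optimal value, $A^Ty_0$ is a positive multiple of $\alpha$ for the maximum and of $-\alpha$ for the minimum. So we recover the two sorting rules of [4,5].

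Theorem 2 leads to an explicit list of candidates. Call a map $\ell:[n]\to\{1,\dots,m+1\}$ *admissible* if, for some $y$, it becomes nondecreasing along the sorted order of $A^Ty+g$ after at most $2(m-1)(h_m+1)$ indices are deleted. Ties in this order are broken by index. Put $S_i(\ell)=\{j:\ell(j)\le i\}$.

**Theorem 3.** *Under the assumptions of Theorem 2, the optimal value of (1) is*

$$\max_{\ell\text{ admissible}}\ \max\Big\{\sum_{i=1}^m\lambda_iW(|S_i(\ell)|)\ :\ \sum_{i=1}^m\lambda_iA\mathbf1_{S_i(\ell)}\le b,\ \lambda\ge0\Big\}, \tag{11}$$

*and there are $n^{O(m(h_m+1))}$ admissible maps. For rational data with $\operatorname{rank}A\le m$, one can find an optimal solution, or detect infeasibility or unboundedness, in time $n^{O(m(h_m+1))}$ times a fixed polynomial in the input length.*

*Proof.* By (2), every feasible $\lambda$ in (11) gives a feasible point of (1) with the same value. Conversely, take $x^*$ from Theorem 2. Put $\ell(j)=i$ if $x_j^*$ is its $i$-th largest distinct positive value, and $\ell(j)=m+1$ if $x_j^*=0$. Dividing $c$ by $\varepsilon$ shows that $\ell$ is admissible. This proves (11).

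The order of $A^Ty+g$ is determined by the signs of $N=\binom n2$ affine functions on the row space of $A$, which has dimension at most $m$. The standard bound for faces of a hyperplane arrangement gives at most

$$\sum_{i\le m}2^i\binom Ni\le(2N+1)^m\le n^{2m}$$

sign patterns. For each order, there are at most $(1+(m+1)n)^{2(m-1)(h_m+1)}$ choices of the deleted indices and their labels. There are at most $(n+1)^m$ nondecreasing labelings of the other indices. This gives the stated count.

For rational data, clear denominators and use (5). The sign patterns can be listed by adding the functions one at a time and testing each extension by linear programming. Each inner problem in (11) is a linear program, and so is the feasibility test for (1).

It remains to test (3), which can hold only for maximization. For $z\ge0$, we have $F(z)>0$ exactly when $z$ has at least $\min\{i:w_i>0\}$ positive components. So it suffices to find a vector of largest support in the cone $\{z\ge0:Az\le0\}$, which takes $n$ linear programs. ∎

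## 4 Hardness in the Presence of a Wide Peak

In the problem Partition we are given positive integers $a_1,\dots,a_h$ and ask whether some of them add up to half of the total. It is NP-complete [8]. ETH [10] asserts that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$. Under ETH, Partition cannot be solved in time $2^{o(h)}$ times a polynomial in the input length [11,12].

**Theorem 4.** *Let the weights be rational and let $1\le h\le h_m$. From the weights and an instance of Partition with $h$ numbers, one can construct in polynomial time an instance of (1) with these weights and at most $m$ constraints, together with a rational number $\Omega$, with the following property. The optimal value is at most $\Omega$, and it equals $\Omega$ exactly when the Partition instance has a solution.*

*The constraints have the form $\alpha\cdot x\le1$ for maximization and $\alpha\cdot x\ge1$ for minimization, with $\alpha\ge0$. For $m=2$ all the coefficients are positive.*

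*Proof.* Append $h$ zeros to the numbers $a_j$, and put $z_j=2ha_j-\sum_ia_i$ for $1\le j\le2h$. The instance has a solution exactly when some $h$ of the numbers $z_j$ have sum zero.

Let $s$ be a peak of width $h$ seen from $t$, where $d=d(t)\le m-2$. We first encode the instance by two constraints on the variables $x_{t+1},\dots,x_n$. We then use $d$ more constraints to make the other variables occupy the first $t$ ranks.

*The last $n-t$ variables.* By the discussion after Definition 1, we can choose $P$ with a slope $\rho$ on $[t,s-h]$ and a slope $\theta>\rho$ on $[s-h,s+h]$, both rational and of polynomial size. Extend $P$ to $[t,n]$ with a slope $\kappa>\theta$, chosen as follows.

- For maximization, $\rho>W(t+1)-W(t)\ge0$. Take $\kappa=\theta+1$.
- For minimization, $\theta<W(s)-W(s-1)\le0$. Take $\kappa\in(\theta,0)$ with $n|\kappa|<P(s+h)-W(s+h)$.

In both cases $P(k)>W(k)$ for all integers $k\in(t,n]$ other than $s$. The three slopes and the number $\omega=W(s)-W(t)$ are all positive in the first case and all negative in the second.

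For $t<j\le n$ put $c_j=P(j)-P(j-1)$. Put $\delta_{s-h+j}=\eta z_j$ for $1\le j\le2h$, and $\delta_j=0$ elsewhere, where $\eta=|\theta|/(1+\max_j|z_j|)$. On $\xi=(x_{t+1},\dots,x_n)\ge0$ impose

$$(c+\delta)\cdot\xi\le\omega,\qquad(c-\delta)\cdot\xi\le\omega. \tag{12}$$

After division by $\omega$, these constraints have the required form.

Let $\Psi$ be the function of $\xi$ defined by (2) with $W(t+k)-W(t)$ in place of $W(k)$. Write $\xi=\sum_R\lambda_R\mathbf1_R$ along its chain of level sets. Since $c$ is nondecreasing, (12) gives

$$\Psi(\xi)\le\sum_R\lambda_R\big(P(t+|R|)-P(t)\big)\le\sum_R\lambda_Rc(R)=c\cdot\xi\le\omega.$$

Suppose that $\Psi(\xi)=\omega$. Equality in the first inequality forces the chain to consist of one set $R$, of size $s-t$. As $\rho<\theta<\kappa$, equality in the second forces $R$ to consist of $t+1,\dots,s-h$ and exactly $h$ of the indices $s-h+1,\dots,s+h$. Equality in the last, together with (12), forces $\delta(R)=0$. Conversely, for such a set $R$ the vector $\mathbf1_R$ satisfies (12) and has value $\omega$. So the value $\omega$ is attained exactly when the Partition instance has a solution. If $t=0$, which is always the case for $m=2$, we are done.

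*The first $t$ variables.* Take $0=t_0<\dots<t_d=t$, each seeing the next. Put

$$G_i=\{t_{i-1}+1,\dots,t_i\},\qquad \omega_i=W(t_i)-W(t_{i-1}).$$

Let $\gamma>0$ be the minimum of 1 and of the vertical gaps between the chords over the intervals $[t_{i-1},t_i]$ and the values of $W$ at their interior integers. Let $Z_d$ be the largest of the numbers $|\omega|/|c_j\pm\delta_j|$. For $i=d,\dots,1$ put

$$L_i=3Z_i/\gamma,\qquad Z_{i-1}=nL_i.$$

These numbers have polynomial size. For $1\le i\le d$, add the constraint $\sum_{j\in G_i}x_j\le|G_i|L_i$ for maximization, and the reverse inequality for minimization. There are now $d+2\le m$ constraints.

By monotonicity of $F$, we may assume that the new constraints hold with equality. We may also assume that $\xi_j\le Z_d$ for all $j$. For maximization this follows from (12). For minimization, truncating the components at $Z_d$ preserves (12) and does not increase $F$.

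Let $Y_i$ be the set of vectors $(x_j)_{j>t_i}$ allowed by these restrictions. It is nonempty and compact, and all their components are at most $Z_i$. Let $\Psi_i$ be defined by (2) with $W(t_i+k)-W(t_i)$ in place of $W(k)$, so that $\Psi_0=\Phi$ and $\Psi_d=\Psi$. We claim that

$$\max_{Y_{i-1}}\Psi_{i-1}=L_i\omega_i+\max_{Y_i}\Psi_i. \tag{13}$$

A point of $Y_{i-1}$ is a pair $(u,v)$, where $u\ge0$ is indexed by $G_i$ and has mean $L_i$, and $v\in Y_i$. By (2) and the definition of $\gamma$,

$$\Psi_{i-1}(u,0)\le L_i\omega_i-\gamma(\max u-\min u),$$

with equality when $u$ is constant. If $\min u\ge Z_i$, as holds for constant $u$, then

$$\Psi_{i-1}(u,v)=\Psi_{i-1}(u,0)+\Psi_i(v).$$

If $\min u<Z_i$, then $\gamma(\max u-\min u)\ge\gamma(L_i-Z_i)\ge2Z_i$, and therefore

$$\Psi_{i-1}(u,v)\le\Psi_{i-1}(u,0)+Z_i\le L_i\omega_i-Z_i\le L_i\omega_i+\Psi_i(v).$$

This proves (13). The theorem follows with $\Omega=\omega+\sum_iL_i\omega_i$. ∎

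Comparing Theorems 3 and 4, we obtain the following classification.

**Corollary 1.** *Fix $m$ and a direction of optimization. Let $w^{(n)}$ be a sequence of rational weight vectors computable in time polynomial in $n$, and let $h_m(n)$ be the corresponding widths. Consider problem (1) with these weights and at most $m$ constraints.*

*(i) If $h_m(n)$ is bounded, the problem is solvable in polynomial time.*

*(ii) If $h_m(n)\ge n^\delta$ for some $\delta>0$ and all large $n$, it is NP-hard.*

*(iii) If $h_m(n)/\log n\to\infty$, it is not solvable in polynomial time unless ETH fails.*

*Proof.* Part (i) follows from Theorem 3. For the other parts, given a Partition instance with $h$ numbers, find the least $n\ge m$ with $h_m(n)\ge h$ and apply Theorem 4. In case (ii) we have $n=h^{O(1)}$, and in case (iii) we have $n=2^{o(h)}$. ∎

## 5 Examples for Both Maximization and Minimization Problems

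*Example 1.* Suppose that we maximize with valley-shaped weights,

$$w_1\ge\dots\ge w_v\le\dots\le w_n,$$

or that we minimize with unimodal weights,

$$w_1\le\dots\le w_v\ge\dots\ge w_n.$$

In both cases the last condition in (4) forces $s<v$. Then $W$ is concave on $[0,s]$, so only $s-1$ sees $s$. Thus there are no peaks, and $h_m=0$ for every $m$. The sorting rule has at most $2(m-1)$ exceptions, and the problem is polynomial for every fixed $m$. This covers monotone weights in both directions, the maximum of the Hurwicz criterion, and the minimum of trimmed means and of operators with bell-shaped weights.

*Example 2.* Let us maximize $x_{(k)}$. The only possible peak is $s=k$. Taking $t=0$ and $P(j)=j/k$, we get $h_m=\min(k-1,n-k)$ for all $m\ge2$. In particular, maximizing the median $x_{(\lceil n/2\rceil)}$ is NP-hard under two constraints with positive coefficients.

*Example 3.* The passage from easy to hard can occur at any number of constraints. Fix $q\ge1$, let $n$ be large, put $s=\lfloor n/2\rfloor$, and maximize

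$$F(x)=\frac{x_{(1)}+\dots+x_{(q)}+x_{(s)}}{q+1}.$$

Each $t<q$ sees only $t+1$, so every $t\ge q$ has depth at least $q$. By (4), $h_{q+1}=0$. On the other hand, $d(q)=q$, and the line through $(q,W(q))$ and $(s,W(s))$ shows that $h_{q+2}\ge s-q-1$. The problem is therefore polynomial with $q+1$ constraints and NP-hard with $q+2$.

*Example 4.* We return to the second question of [5]. The transformation considered there reverses the weights and adds an upper bound on each variable. We show that a large number of constraints cannot in general be avoided.

Let $n=3p$. Give weight $1/(2p)$ to each of the first $p$ and the last $p$ ranks, and weight zero to the others. This vector is its own reversal. By Example 1, its maximum problem with $m$ constraints is solvable in time $n^{O(m)}$ times a polynomial. For its minimum problem, the choice $t=0$, $s=2p$, $P(k)=-k/(4p)$ gives $h_2\ge p$.

Suppose that the minimum problem with two constraints could be solved in polynomial time using calls to maximum problems with the same or the reversed weights. By Theorem 4, if these calls had a bounded number of constraints, then P = NP. If they had $o(n/\log n)$ constraints, then ETH would fail.

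Finally, we consider weights generated by a quantifier,

$$w_i=Q(i/n)-Q((i-1)/n).$$

We assume that $Q\in C^2[0,1]$ is nondecreasing, that $Q(0)=0$ and $Q(1)=1$, and that the values $Q(i/n)$ are rational and computable in time polynomial in $n$. Put

$$f(u)=\pm\big(Q(u)-Q'(0)u\big),$$

with the plus sign for maximization and the minus sign for minimization.

**Proposition 4.** *(i) If $f''(0)\ne0$, and $f''(u)>0$ at every $u\in(0,1]$ with $f(u)\ge0$, then problem (1) is polynomial for every fixed number of constraints.*

*(ii) If $f(u)>0$ and $f''(u)<0$ at some $u\in(0,1)$, then it is NP-hard with two constraints.*

*Proof.* Adding a linear function to $W$ changes neither visibility nor peaks. So in computing $h_m$ we may replace $W(k)$ by $f(k/n)$. Note that $f(0)=f'(0)=0$.

(i) Suppose that $f''(0)>0$. At a first zero of $f''$ we would have $f>0$, contrary to the assumption. So $f$ is convex and there are no peaks.

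Suppose that $f''(0)<0$. Then $f$ is concave and negative on some interval $(0,\delta]$. If $f$ has a first positive zero $u_0$, then $f'(u_0)\ge0$ and $f''(u_0)>0$. The preceding argument gives $f''>0$ on $[u_0,1]$, and hence also slightly before $u_0$. By (4), there is then $u_1\in(\delta,u_0)$ such that, for large $n$, every peak satisfies $s\le u_1n$. If $f$ has no positive zero, put $u_1=1$. In both cases $f(u)/u\le-\eta$ on $[\delta,u_1]$ for some $\eta>0$.

Fix $m$ and let $n$ be large. An integer $t\le m-2$ sees no $s$ with $t+2\le s\le u_1n$. For $s\le\delta n$ this follows from concavity. For larger $s$, the chord of $f$ over $[t/n,s/n]$ has slope at most $-\eta+o(1)$, while the chord over $[t/n,(t+1)/n]$ has slope $o(1)$.

It follows that every $t\le u_1n$ with $d(t)\le m-2$ satisfies $t\le m-2$, and that no peak is seen from it. Hence $h_m=0$ for all large $n$, and Corollary 1(i) applies.

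(ii) Let $u_0$ be the given point. Put $\varphi(u)=f(u)/u$ and $\varphi(0)=0$, and let

$$\psi(u)=uf'(u)-f(u).$$

Then $\psi=u^2\varphi'$ and $\psi'=uf''$. Call $v>0$ a *record* if $\varphi(u)<\varphi(v)$ for all $0\le u<v$.

Let $a$ be the smallest maximizer of $\varphi(u)-u\varphi(u_0)/2$ on $[0,u_0]$. Then $a>0$, the point $a$ is a record, and $\psi(a)>0$. Put $a'=\inf\{u\ge a:f''(u)<0\}$, so that $a'\le u_0$. The function $\psi$ is nondecreasing on $[a,a']$, and so remains positive slightly beyond $a'$. We can therefore find a nonempty open interval $J\subset(a,1)$ on which $f''<0$ and $\psi>0$, and all of whose points are records.

For some $\delta>0$ and all large $n$, there are integers $s$ and $h\ge\delta n$ with $[(s-h)/n,(s+h)/n]\subset J$. On this interval take the tangent to $f$ at $s/n$, and join its left end linearly to the origin. The resulting function is convex because $\psi(s/n)>0$. Its second piece is strictly above $f$ except at $s/n$, because $f''<0$ on $J$. Its first piece has slope greater than $\varphi((s-h)/n)$, so it is strictly above $f$ except at 0, because $(s-h)/n$ is a record.

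Thus $h_2\ge\delta n$, and Corollary 1(ii) applies. ∎

For $Q(u)=3u^2-2u^3$, the maximum problem is NP-hard with two constraints, and the minimum problem is polynomial for every fixed $m$. If $Q''(0)<0$ and $Q(u)<Q'(0)u$ on $(0,1]$, the maximum problem is polynomial for every fixed $m$, however often the weights rise and fall.

## 6 Conclusions

The sorting method of Coroianu and Fullér extends to constraints which have no common sorting permutation. One sorts a perturbed combination of the constraints and relocates at most $2(m-1)(h_m+1)$ variables. The same width $h_m$ measures a real obstruction, for every rational weight vector and with the same number of constraints. We also saw that the additional constraints met in [5] cannot in general be reduced to a bounded number by a polynomial transformation which keeps or reverses the weights, unless P = NP.

Some questions remain. For fixed $m$, our upper and lower bounds differ by a factor $\log n$ in the exponent. In particular, Corollary 1 does not decide polynomial solvability when $h_m(n)$ is unbounded but $O(\log n)$. Proposition 4 leaves out borderline quantifiers, such as some of those for which $f$ touches zero from below; for these, $h_m$ has to be computed from Definition 1. Finally, the hardness in Theorem 4 uses large coefficients and concerns the exact optimum, so it does not exclude good approximation algorithms.
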